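# Average complexity of a globalized nonsmooth Newton method on spheres

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Equations built from pointwise minima and maxima are common in optimization and control. Qi and Sun [13] showed that Newton's method remains locally superlinearly convergent near a regular solution of such an equation. Lageman, Helmke and Manton [8] carried this over to vector fields on Riemannian manifolds; see also [11], and [12] for a version with line search. The test problem in [8] is

$$\min\{B_1x,\dots,B_kx\}=\lambda x,\qquad x\in S^{n-1}, \tag{1}$$

with the minimum taken in each component. It is observed there that the iteration can take arbitrarily long to reach a region of attraction, and that these regions vary in size with $n$ and $k$. The convergence theorems do not say how much work is needed to find a solution.

For random complex polynomial systems the corresponding question is Smale's 17th problem. Newton continuation solves it in average polynomial time [2, 9], and the same holds for complex eigenvalue problems [1]. These results use that complex solution paths do not turn back, which fails over the reals. Montanari and Subag [10] solve real Gaussian systems with high probability if they are slightly underdetermined or of large degree. The closest nonsmooth result we know is Todd's bound [16] for a pivoting method on sign-invariant linear complementarity problems, where the method may end without a solution.

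We prove an average polynomial bound for equations $Y(x)=\lambda x$ in which each component of $Y$ is a minimum or a maximum of linear forms. The families of forms are arbitrary and may be infinite. We assume that the norms of the forms differ by at most a factor $\kappa$, and that the $n$ families are rotated independently at random. For odd $n\ge3$, a randomized continuation method then takes

$$O(n^9\kappa^3)$$

steps in expectation to find a point from which the iteration of [8] converges quadratically to a solution. This bound involves neither the number of linear pieces nor any smoothness constant. A step consists of dense linear algebra, evaluations of $Y$ and projections onto convex sets, all in exact arithmetic. For even $n$ a solution need not exist. The same bound holds, and the method can give up only if a certain open half-space contains all the data. For (1) with Gaussian matrices and $k\geq3$, this has exponentially small probability.

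We also show that the expected number of regular solutions is $O(n^2)$, and that with high probability each attracts a ball of inverse polynomial radius. Without the rotations there can be exponentially many solutions, and finding one is PPAD-hard.

The main new observation is that the Kac–Rice integral for the solution path is dominated by a product of $n$ areas of boundaries of convex cones. Each of these is at most the area of an equator. This controls the path even though it may turn back.

The rotation model is a real analogue of Lairez's rigid setting [9]; convex hypersurfaces in random position also appear in [7]. Kac–Rice counts for smooth Gaussian vector fields on spheres are found in [6]. We use the probability-one homotopies of [3] and, following [15], measure cost by a condition length.

## 2 Convex vector fields on the sphere

Throughout, $n\ge3$, and $C,c$ denote positive absolute constants that may change from line to line. We write $\pi(x)=I-xx^\top$. The support function of a nonempty compact convex set $K$ is $h(x)=\max_{p\in K}p^\top x$. Its subdifferential $\partial h(x)$ is the set of maximizers.

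**Definition 1.** *Let $K_1,\dots,K_n$ be nonempty compact convex subsets of the unit ball of $\mathbb R^n$, with support functions $h_i$, and fix signs $\epsilon_i=\pm1$. Put $Y=(\epsilon_1h_1,\dots,\epsilon_nh_n)^\top$. We call $X(x)=\pi(x)Y(x)$ a* **convex vector field** *on $S^{n-1}$. It is* **isotropic** *if the $K_i$ are independent random sets, each with an $O(n)$-invariant law. In that case we set, for any unit vector $x$,*

$$\alpha=\max_i\,\sup_{\eta>0}\ \eta^{-1}\,\mathbb P(|h_i(x)|\le\eta)\in[1,\infty].$$

Up to scaling, this covers every positively homogeneous map $Y$ whose components are convex or concave. The zeros of $X$ are the unit solutions of $Y(x)=\lambda x$. Rotating fixed sets by independent uniform orthogonal matrices gives an isotropic field.

In the next two lemmas, $\theta$ is uniformly distributed on $S^{n-1}$.

**Lemma 2.** *Let $h$ be a support function, $s=\|\pi(\theta)\nabla h(\theta)\|$ and $\beta>0$. Then*

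$$\mathbb E\left[e^{-\beta h(\theta)^2/2}\Big(1+\frac{\beta s^2}{n-1}\Big)^{1/2}\right]\le\Big(\frac n{n-1}\Big)^{1/2}. \tag{2}$$

*If $X$ is isotropic and all extreme points of the $K_i$ have norm at least $1/\kappa$, then $\alpha\le3\kappa\sqrt n$.*

*Proof.* Let $a=\sqrt{\beta/n}$. The graph of $ah$ bounds a convex cone in $\mathbb R^{n+1}$, so it meets almost every great circle of $S^n$ at most twice. By Crofton's formula, its intersection with $S^n$ has at most the area of $S^{n-1}$. Parametrize this intersection by $(\theta,ah(\theta))/\sqrt{1+a^2h(\theta)^2}$. Computing the area element gives

$$\mathbb E\big[(1+a^2h^2)^{-n/2}(1+a^2h^2+a^2s^2)^{1/2}\big]\le1 .$$

Now (2) follows from $e^{-\beta h^2/2}\le(1+a^2h^2)^{-n/2}$ and $1+\beta s^2/(n-1)\le\frac n{n-1}(1+a^2s^2)$.

Taking $\beta=\eta^{-2}$ in (2) yields $\mathbb E[s;\,|h|\le\eta]\le\sqrt{en}\,\eta$. A gradient of $h$ is an extreme point, so under the additional assumption $s^2\ge\kappa^{-2}-h^2$. Hence $\mathbb P(|h|\le\eta)\le3\kappa\sqrt n\,\eta$ if $2\kappa^2\eta^2\le1$. For larger $\eta$ this bound is trivial. □

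**Definition 3.** *The* **curvature** *$M_h(x)\in[0,\infty]$ of a support function $h$ at $x$ is the least $M$ such that, for some $p$ and all $v\in\mathbb R^n$,*

$$h(x+v)\le h(x)+p^\top v+M\|v\|^2 .$$

If $M_h(x)$ is finite, then $h$ is differentiable at $x$ and $p=\nabla h(x)$. Since these gradients are bounded, $M_h$ is lower semicontinuous. We write $M_i=M_{h_i}$. The second assertion below is a variant of the rolling ball estimate in [14].

**Lemma 4.** *Let $K$ lie in the unit ball. If $M_h(x)<\infty$, then*

$$\|q-\nabla h(x)\|\le4M_h(x)\|x'-x\|\quad\text{for all }x'\in\mathbb R^n,\ q\in\partial h(x'). \tag{3}$$

*Moreover, $\mathbb P(M_h(\theta)>t)\le3n/t$ for all $t>0$.*

*Proof.* Let $d=\|x'-x\|$. The difference between $h$ and its linearization at $x$ lies in $[0,4M_h(x)d^2]$ on the ball of radius $2d$ about $x$. The subgradient inequality at $x'$, for a step of length $d$ along $q-\nabla h(x)$, gives (3).

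Assume $t>3n$. For $u\in S^{n-1}$ let $p\in K$ maximize $\|p+tu\|$. Denote the maximum by $\rho\in[t-1,t+1]$ and put $x=(p+tu)/\rho$. Then

$$h(x')\le-tu^\top x'+\rho(1+\|x'\|^2)/2,$$

with equality at $x'=x$. Thus $M_h(x)\le t$.

For two such constructions, maximality gives $(p-p')^\top(u-u')\ge0$ and $|\rho^2-\rho'^2|\le2t\|u-u'\|$. Therefore

$$t\|u-u'\|\le\|\rho x-\rho'x'\|\le(t+1)\|x-x'\|+2\|u-u'\| .$$

The set of points $x$ so obtained is thus mapped onto $S^{n-1}$ by a map with Lipschitz constant $(t+1)/(t-2)$. Its probability is at least $(1-3/t)^{n-1}\ge1-3n/t$. □

## 3 The nonsmooth Newton iteration

Let $\mathcal G(x)$ be the set of matrices whose $i$th row lies in $\epsilon_i\partial h_i(x)$. Each $G\in\mathcal G(x)$ satisfies $Gx=Y(x)$ and $\|G\|\le\sqrt n$. For $x\in S^{n-1}$ put $\lambda(x)=x^\top Y(x)$ and

$$A(x,G,\lambda)=\pi(x)(G-\lambda I)\pi(x)+xx^\top .$$

Note that $\|A^{-1}\|\ge1$; we set $\|A^{-1}\|=\infty$ if $A$ is singular.

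The generalized covariant derivative $\nabla X(x)$ of [8] is the convex hull of the limits of covariant derivatives at nearby points. Its elements are restrictions to $x^\perp$ of matrices $A(x,G,\lambda(x))$ with $G\in\mathcal G(x)$. A zero is **regular** if all elements of $\nabla X$ there are invertible. The following definition includes the iteration of [8].

**Definition 5.** *A* **nonsmooth Newton iteration** *is a sequence with*

$$x_{j+1}=\exp_{x_j}\big(-A(x_j,G_j,\lambda(x_j))^{-1}X(x_j)\big),\qquad G_j\in\mathcal G(x_j).$$

*The* **condition number** *$\gamma(x^*)$ of a zero $x^*$ is the maximum of the numbers $M_i(x^*)$ and $\|A(x^*,G,\lambda(x^*))^{-1}\|$, $G\in\mathcal G(x^*)$.*

Convexity allows us to verify a condition of Kantorovich type from finitely many function values.

**Definition 6.** *Let $x_0\in S^{n-1}$ and $\ell>0$, and choose $G_0\in\mathcal G(x_0)$ with rows $\epsilon_iq_i^\top$. Put $A_0=A(x_0,G_0,\lambda(x_0))$, $\mu=\|A_0^{-1}\|$ and $\omega=(\sum_i\omega_i^2)^{1/2}$, where*

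$$\omega_i=\ell^{-1}\max\{h_i(x_0+v)-h_i(x_0)-q_i^\top v\mid v=\pm2\sqrt n\,\ell e_j,\ 1\le j\le n\}.$$

*We call $x_0$* **certified** *at radius $\ell$ if $A_0$ is invertible and*

$$\mu(\omega+\sqrt n\,\ell)\le1/20,\qquad\mu\|X(x_0)\|\le\ell/5. \tag{4}$$

**Theorem 7.** *Let $X$ be a convex vector field, and write $d_j=\operatorname{dist}(x_j,x^*)$.*

*(a) If $x_0$ is certified, there is a regular zero $x^*$ with $d_0\le1$ such that every nonsmooth Newton iteration from $x_0$ is well defined and satisfies $d_{j+1}\le d_j/2$.*

*(b) Let $x^*$ be a zero with $\gamma=\gamma(x^*)<\infty$. If $d_0\le1/(200\sqrt n\,\gamma^2)$, then every nonsmooth Newton iteration from $x_0$ is well defined and satisfies $d_j\le2^{1-2^j}d_0$.*

*Proof.* (a) The convex hull of the vectors $v$ in Definition 6 contains the ball of radius $2\ell$. The argument for (3) therefore gives, in the Frobenius norm,

$$\|G-G_0\|_F\le\omega\quad\text{for }G\in\mathcal G(x),\ \|x-x_0\|\le\ell. \tag{5}$$

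If $x$ is also a unit vector, then $A=A(x,G,\lambda(x))$ satisfies $\|A-A_0\|\le\omega+7\sqrt n\,\ell$. Hence $\|A^{-1}\|\le2\mu$.

For $u\perp x$ define

$$\Psi_x(u)=\pi(x)Y(x+u)-(x^\top Y(x+u))\,u .$$

By homogeneity, $\Psi_x(u)=0$ exactly when $(x+u)/\|x+u\|$ is a zero of $X$. By (5), $\Psi_{x_0}-A_0$ has Lipschitz constant at most $\omega+\sqrt n\,\ell$ on the ball $\|u\|\le\ell/4$. So (4) makes $u\mapsto u-A_0^{-1}\Psi_{x_0}(u)$ a contraction of this ball. We obtain a regular zero $x^*$ with $d_0\le\ell/4$.

Now let $d=\operatorname{dist}(x,x^*)\le\ell/2$. Write $x^*$ as a positive multiple of $x+u$, where $u\perp x$ and $\|u\|=\tan d$. For $q\in\partial h_i(x)$ and $q^*\in\partial h_i(x^*)$ we have

$$0\le h_i(x+u)-q^\top(x+u)\le(q^*-q)^\top u .$$

Thus $\Psi_x(u)=0$ implies $\|X(x)+Au\|\le(\|G-G^*\|_F+\sqrt n\|u\|)\|u\|$ for $G^*\in\mathcal G(x^*)$. Since $\exp_x$ is 1-Lipschitz and $\tan d-d\le d^3$, the next iterate $x_+$ satisfies

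$$\operatorname{dist}(x_+,x^*)\le3\mu\,(\|G-G^*\|_F+\sqrt n\,d)\,d. \tag{6}$$

By (4) and (5) this is at most $d/2$.

(b) Only (4) and (5) were used above. By (3), they hold with center $x^*$, $\ell=1/(100\sqrt n\,\gamma^2)$ and $\omega=4\sqrt n\,\gamma\ell$. Then (6) and (3) give $d_{j+1}\le15\sqrt n\,\gamma^2d_j^2$, and the claim follows. □

## 4 The continuation method

We reach a certified point by a shifted Moreau regularization. For $\xi\in[2,3]^n$ and $\tau>0$ let

$$f_i(x,\tau)=\max_{p\in K_i}\{p^\top x+\tau(\xi_i-\|p\|^2)\}.$$

The maximizer $p_i$ is the point of $K_i$ nearest to $x/(2\tau)$. The function $f_i$ is $C^1$, and

$$\nabla f_i=(p_i,\ \xi_i-\|p_i\|^2),\qquad\tau\le f_i-h_i\le3\tau,\qquad p_i\in\partial h_i(x-2\tau p_i). \tag{7}$$

Let $Y^\tau(x)$ have components $\epsilon_if_i(x,\tau)$, and let $G^\tau$ be its Jacobian in $x$. For $w=(x,\lambda,\tau)\in\mathbb R^n\times\mathbb R\times(0,\infty)$ put

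$$F(w)=\big((\|x\|^2-1)/2,\ Y^\tau(x)-\lambda x\big),\qquad\Gamma=F^{-1}(0).$$

We write $\sigma(w)$ for the smallest of the $n+1$ singular values of $DF(w)$. For $w\in\Gamma$ we define

$$\gamma(w)=\max\{M_1(x),\dots,M_n(x),\|A(x,G^\tau,\lambda)^{-1}\|\}.$$

Note that $|\lambda|\le19\sqrt n$ on $\Gamma\cap\{\tau\le6\}$.

The last relation in (7) characterizes $p_i$. So the maximizer $p_i'$ at $(x',\tau')$ is also the maximizer at $(x'+2(\tau-\tau')p_i',\tau)$. Since projections are nonexpansive, $\|p_i'-p_i\|\le\sqrt5\,\|w'-w\|/(2\tau)$. Consequently

$$\|DF(w')-DF(w)\|\le11\sqrt n\,\|w'-w\|/\tau\qquad\text{for }\tau\le6. \tag{8}$$

For $\tau\ge3$ we have $\|Y^\tau\|\ge2\sqrt n$ on the sphere, so the two maps $x\mapsto\pm Y^\tau(x)/\|Y^\tau(x)\|$ contract it by a factor $1/2$. Hence $\Gamma\cap\{\tau\ge3\}$ consists of two branches $\Gamma_\pm$, parametrized by $\tau$, with $\pm\lambda\ge2\sqrt n\ge2\|G^\tau\|$.

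Up to a sign depending only on $n$, the determinant of

$$D_{x,\lambda}F=\begin{pmatrix}x^\top&0\\G^\tau-\lambda I&-x\end{pmatrix}$$

equals $\det A(x,G^\tau,\lambda)$. On $\Gamma_\pm$ the latter has the sign of $(-\lambda)^{n-1}$. Block elimination also gives $\sigma\ge c/\sqrt n$ on $\Gamma_+$ at $\tau=4$.

Where $\sigma(w)>0$, let $\nu(w)$ be the unit vector in $\ker DF(w)$ for which $\det\binom{DF(w)}{\nu^\top}$ has a prescribed sign. We choose this sign so that $\tau$ decreases along $\nu$ on $\Gamma_+$. By Cramer's rule, $\tau$ then also decreases along $\nu$ on $\Gamma_-$ if $n$ is odd.

The **continuation method** is the following algorithm, where $J^+$ denotes the pseudoinverse.

1. Draw $\xi$ uniformly from $[2,3]^n$ and set $\tau=4$. Starting from any unit vector, iterate $x\mapsto Y^\tau(x)/\|Y^\tau(x)\|$ a total of $\lceil C\log n\rceil$ times, with $C$ sufficiently large. Put $w=(x,\|Y^\tau(x)\|,\tau)$.
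2. If $x_0=x/\|x\|$ is certified at radius $\sqrt\tau$, return $x_0$. Otherwise, if $\tau>5$, give up.
3. Put $J=DF(w)$, $r=r(w)=\tau\sigma(w)/(2000\sqrt n)$ and $w'=w+\frac r2\nu(w)$. Replace $w$ by $w'-J^+F(w')$ and go to step 2.

**Theorem 8.** *There is an absolute constant $c_1>0$ with the following property. Let $X$ be a convex vector field, and let $\Gamma'$ be the set of $w\in\Gamma$ with $\sigma(w)>0$, $\tau<6$ and $\gamma(w)>c_1(n^3\tau)^{-1/4}$. For every $\xi$ the continuation method is well defined, and the number $N$ of executions of step 3 satisfies*

$$N\le C\sqrt n\int_{\Gamma'}\frac{d\mathcal H^1}{\tau\sigma}, \tag{9}$$

*where $\mathcal H^1$ denotes length. The method can give up only if $n$ is even and some $x$ satisfies $h_i(x)<0$ for all $i$.*

*Proof.* We show by induction that $\sigma(w)>0$ and that $w$ is within $r(w)/100$ of a point $\bar w\in\Gamma$. This holds after step 1, since $r\ge c/n$ near the point of $\Gamma_+$ with $\tau=4$.

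We have $\sigma(w)\le\|x\|\le2$, hence $r\le\tau/1000$. On the ball $B_r(w)$, (8) gives $\|DF-J\|\le\sigma(w)/100$. So the function $r(\cdot)$ varies there by at most two percent.

For $|s|\le r/2$ consider the disc $\{w+s\nu+u\mid u\perp\nu,\ \|u\|\le r/4\}$, where $\nu=\nu(w)$. On this disc $\Phi(v)=v-J^+F(v)$ has Lipschitz constant at most $1/100$. Writing $F(v)=F(v)-F(\bar w)$, we get

$$\|\Phi(v)-w-s\nu\|\le\|w-\bar w\|+\|v-\bar w\|/100\le r/50 .$$

Thus the disc contains exactly one zero $\zeta(s)$ of $F$. These zeros form a $C^1$ arc, and $\bar w=\zeta(s_0)$ with $|s_0|\le r/100$. The arc is positively oriented, because $\nu^\top\zeta'=1$ and $\det\binom{DF}{\nu^\top}$ does not vanish on the ball. The new iterate $\Phi(w')$ is within $r/5000$ of $\zeta(r/2)$. This completes the induction.

Each step therefore traverses an arc of length at least $0.49r$, over which the integral of $\sqrt n/(\tau\sigma)$ is at least $c$. The arcs are consecutive pieces of one component of the curve $\Gamma\cap\{\sigma>0\}$. This component contains $\Gamma_+$, so it is not a circle, and the arcs do not overlap.

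For (9) it remains to show that the arcs lie in $\Gamma'$. Suppose that a point $\tilde w=(\tilde x,\tilde\lambda,\tilde\tau)\in\Gamma\cap B_r(w)$ has $\gamma=\gamma(\tilde w)\le c_1(n^3\tilde\tau)^{-1/4}$. Then $\|x_0-\tilde x\|\le\tau$ and $n^{3/2}\gamma^2\sqrt\tau\le2c_1^2$.

By (3) and (7), the $i$th rows of $G_0$ and of $G^{\tilde\tau}(\tilde x)$ are both within $C\gamma\tau$ of $\epsilon_i\nabla h_i(\tilde x)$. Also $\|Y(x_0)-\tilde\lambda x_0\|\le C\sqrt n\,\tau$. With $\ell=\sqrt\tau$, and using (3) once more for $\omega_i$, we obtain

$$\|X(x_0)\|\le C\sqrt n\,\tau,\qquad\|A_0-A(\tilde x,G^{\tilde\tau},\tilde\lambda)\|\le C\sqrt n\,\gamma\tau,\qquad\omega_i\le Cn\gamma\sqrt\tau .$$

For small $c_1$ these bounds imply $\mu\le2\gamma$ and (4). The method would then have stopped in step 2, a contradiction.

If the method gives up, the tracked point has $\tau>4$. It cannot lie on $\Gamma_+$, whose part above $\tau=4$ precedes the starting point. So the curve has entered $\Gamma_-$ with $\tau$ increasing, which is impossible for odd $n$. On the way it has passed a point with $\lambda=0$. There $f_i(x,\tau)=0$ for all $i$, and $h_i(x)\le-\tau<0$ by (7). □

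## 5 Average complexity

From now on $X$ is isotropic, $\xi$ is uniform and independent of $X$, and $0<\tau\le6$.

For $x\in S^{n-1}$, identify $x^\perp\oplus\mathbb R$ with $\mathbb R^n$ by $(u,a)\mapsto u+ax$. The derivative of $Y^\tau(x)-\lambda x$ along $S^{n-1}\times\mathbb R$ is then

$$L=(G^\tau-\lambda I)\pi(x)-xx^\top .$$

Its rows are $g_i-He_i$, where $g_i=\epsilon_i\pi(x)p_i$ and $H=\lambda\pi(x)+xx^\top$. For $T\subset\{1,\dots,n\}$, let $V_T$ be the volume spanned by the rows with index outside $T$. Define $\hat V_T$ in the same way for $\hat L=(L,\partial_\tau Y^\tau)$.

The entries of $\partial_\tau Y^\tau$ are at most 3 in modulus, so $\hat V_T\le V_T+3\sum_{j\notin T}V_{T\cup\{j\}}$. At a point of $\Gamma$ with $\sigma>0$ we have $\|\hat L^+e_i\|=\hat V_{\{i\}}/\hat V_\emptyset\ge c/\sqrt n$. Moreover, the entries of $G^\tau x-\lambda x$ are at most 18 in modulus. Splitting off the radial direction gives $1/\sigma\le1+19\sum_i\|\hat L^+e_i\|$, and hence

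$$\hat V_\emptyset/\sigma\le C\sum_{|T|\le2}V_T. \tag{10}$$

For $u\perp x$ and $A=A(x,G^\tau,\lambda)$ we have $Au=L(u+(x^\top G^\tau u)x)$. Also $\|L^{-1}\|\le\sum_iV_{\{i\}}/V_\emptyset$ when $L$ is invertible. Therefore

$$\|A^{-1}\|>t\ge1\quad\Longrightarrow\quad V_\emptyset\le t^{-1}\sum_iV_{\{i\}}. \tag{11}$$

Fix $\tau$. The law of the triple $(y_i,s_i,M_i)=(f_i(x,\tau),\|g_i\|,M_i(x))$ does not depend on the unit vector $x$. Given the triple, $g_i$ is uniform on the sphere of radius $s_i\le1$ in $x^\perp$.

We let $\mathbb E_\tau$ denote expectation in the following experiment. Draw the $n$ triples independently. Put $R=\|y\|$, choose $\lambda=\pm R$ with a fair sign, and set $x_i=\epsilon_iy_i/\lambda$. Finally, draw the $g_i$ independently and uniformly from the spheres of radii $s_i$ in $x^\perp$. Expectation over this last draw alone is denoted by $\mathbb E'$. Note that $R\le19\sqrt n$, and that $V_T$ and $\gamma$ are functions of these variables.

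**Lemma 9.** *For every measurable function $\psi\ge0$ of $x,\lambda,\tau$ and the $g_i,M_i$,*

$$\mathbb E\sum_{(x,\lambda):\,(x,\lambda,\tau)\in\Gamma}\psi=2\,\mathbb E_\tau[R^{1-n}V_\emptyset\psi], \tag{12}$$

$$\mathbb E\int_{\Gamma\cap\{\sigma>0,\,\tau<6\}}\frac\psi{\hat V_\emptyset}\,d\mathcal H^1\le2\int_0^6\mathbb E_\tau[R^{1-n}\psi]\,d\tau. \tag{13}$$

*Proof.* On $S^{n-1}\times\mathbb R\times(0,\infty)$, the $i$th component of $Y^\tau(x)-\lambda x$ has the form $\epsilon_i\tau(\xi_i-\Xi_i(w))$. Here $\Xi$ is $C^1$ and does not depend on $\xi$. Thus $\Gamma=\Xi^{-1}(\xi)$. On $\Gamma$ the Jacobian of $\Xi$ is $\tau^{-n}\hat V_\emptyset$, and for fixed $\tau$ it is $\tau^{-n}V_\emptyset$.

By the coarea formula, the left side of (13) is at most

$$\iiint\mathbb E\big[\psi\,\tau^{-n}\mathbf 1\{\Xi(w)\in[2,3]^n\}\big]\,dx\,d\lambda\,d\tau .$$

The factor $\tau^{-n}\mathbf 1\{\cdot\}$ is the conditional density of $y$, given the variables $y_i-\tau\xi_i$, $s_i$ and $M_i$, at the point $z=(\epsilon_i\lambda x_i)_i$. The law of these variables does not depend on $x$. The substitution $(x,\lambda)\mapsto z$ is two-to-one, with $dz=|\lambda|^{n-1}dx\,d\lambda$. This gives (13). The area formula at fixed $\tau$ gives (12) in the same way. □

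For $U\subset\{1,\dots,n\}$ put

$$a_i=\frac{s_i^2}{(n-1)R^2},\qquad D_U=\Big(\sum_{I\cap U=\emptyset}|I|!\prod_{i\in I}a_i\Big)^{1/2}.$$

**Lemma 10.** *For $|T|=m\le2$,*

$$R^{1-n}(\mathbb E'V_T^2)^{1/2}\le n^{m/2}\Big(\mathbf 1_{m>0}\,R^{1-m}D_T+R^{-m}\sum_{j\notin T}|x_j|\,D_{T\cup\{j\}}\Big).$$

*Proof.* Expand $\bigwedge_{i\notin T}(g_i-He_i)$ according to the set $I$ of factors $g_i$. The $g_i$ are independent and centered, so different terms are orthogonal in mean square.

Let $q=|I|$, and let $I'$ be the complement of $T\cup I$. We can write

$$\bigwedge_{j\in I'}He_j=\lambda^{|I'|}\Omega_1+\lambda^{|I'|-1}x\wedge\Omega_2,$$

where $\Omega_1,\Omega_2$ are multivectors in $x^\perp$ and $\|\Omega_2\|^2=1-\|\Omega_1\|^2=\sum_{j\in I'}x_j^2$.

A $d$-vector $\Omega$ in $x^\perp$ satisfies $\mathbb E'\|g_i\wedge\Omega\|^2=(n-1-d)R^2a_i\|\Omega\|^2$. With $(m)_q=m(m+1)\cdots(m+q-1)$, the contribution of $I$ to $\mathbb E'V_T^2$ is therefore

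$$R^{2(n-m)}\Big(\prod_{i\in I}a_i\Big)\Big((m)_q\|\Omega_1\|^2+(m+1)_qR^{-2}\|\Omega_2\|^2\Big).$$

Both rising factorials are at most $n^mq!$, and the first summand vanishes if $m=0$. Sum over $I$ and take square roots. □

The quantity $D_U$ can be exponentially large. Lemma 2 shows that its mean is small.

**Lemma 11.** *Let $U\ne\emptyset$ and $0<\rho\le19\sqrt n$, and let $S_\rho$ be the event $\rho\le R<2\rho$. Conditionally on the triples with index in $U$,*

$$\mathbb E_\tau[D_U;\,S_\rho]\le Cn. \tag{14}$$

*Unconditionally, for all $t>0$,*

$$\mathbb E_\tau[D_U;\,S_\rho,\ \max_iM_i>t]\le Cn^{7/2}/(t\rho). \tag{15}$$

*Proof.* Let $\phi(u)=e^{-u/2}\prod_{i\notin U}(1+ua_i)^{1/2}$, so that $D_U^2=\int_0^\infty\phi^2$. Since $e^{u/2}\phi$ is nondecreasing, $\phi(u)\le\frac12\int_u^\infty\phi$. Multiplying by $\phi$ and integrating gives $D_U\le\frac12\int_0^\infty\phi$.

The identity $\int_0^\infty(u\phi)'=0$ yields $\int_0^\infty u\phi\le(n+1)\int_0^\infty\phi$. So at least half of the mass of $\phi$ lies in $[0,3n]$, and $D_U\le\int_0^{3n}\phi$.

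The substitution $u=\beta R^2$ now separates the components. On $S_\rho$,

$$D_U\le4\rho^2\int_0^{3n/\rho^2}\prod_{i\notin U}Z_i(\beta)\,d\beta,\qquad Z_i(\beta)=e^{-\beta y_i^2/2}\Big(1+\frac{\beta s_i^2}{n-1}\Big)^{1/2}.$$

The function $x\mapsto\max_{p\in K_i}\{p^\top x+\tau(\xi_i-\|p\|^2)\|x\|\}$ is convex and positively homogeneous. It is thus a support function, and it agrees with $f_i(\cdot,\tau)$ on the sphere. By isotropy and Lemma 2, $\mathbb E_\tau Z_i\le(n/(n-1))^{1/2}$. The $Z_i$ are independent, so their product has mean at most 2. This proves (14).

Now insert the event $M_i>t$, which has probability at most $3n/t$ by Lemma 4. If $i\in U$, this multiplies the bound by $3n/t$. If $i\notin U$, we use $Z_i\le C\sqrt n/\rho$ on the range of integration, which gives the factor $Cn^{3/2}/(t\rho)$. Summing over $i$ proves (15). □

**Lemma 12.** *Assume $\alpha<\infty$. Put $V=R^{1-n}\sum_{|T|\le2}V_T$ and $Q=n^{11/2}\alpha^{17/8}$. For all $t>0$,*

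$$\mathbb E_\tau[R^{1-n}V_\emptyset;\,\gamma>t]\le CQ\,t^{-1/8},\qquad\mathbb E_\tau[V;\,\gamma>t]\le CQ\,t^{-1/(8n)}. \tag{16}$$

*Proof.* We first show that $\mathbb P(|y_i|\le\eta)\le8\alpha\eta$. For $\eta\ge\tau$ this follows from (7). For $\eta<\tau$ the event requires $|h_i|\le4\tau$, and given $K_i$ it has probability at most $2\eta/\tau$.

On $S_\rho$ all $|y_i|$ are less than $2\rho$. Hence (14) gives

$$\mathbb E_\tau[D_U;\,S_\rho]\le Cn\min(1,\alpha\rho)^{|U|}\qquad\text{for }1\le|U|\le3. \tag{17}$$

Put $W=\sum_{1\le|U|\le3}R^{1-|U|}D_U$. By Lemma 10, $(\mathbb E'V^2)^{1/2}\le CnW$. For $u=1,2,3$, summation over the powers of two gives

$$\sum_\rho\rho^{7/8-u}\min(1,\alpha\rho)^{7u/8}\le C\alpha^{17/8}.$$

We apply this first to (17), and then to the geometric mean of (17) and (15) with weights $7/8$ and $1/8$. The result is

$$\mathbb E_\tau[nW(\sqrt n/R)^{1/8}]\le CQ,\qquad\mathbb E_\tau[V;\,\max_iM_i>t]\le CQ\,t^{-1/8}. \tag{18}$$

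In particular $\mathbb E_\tau V\le CQ$, which proves (16) for $t\le1$. For $t>1$, the first bound in (16) follows from (11) and (18).

For the second bound it remains to treat the event $\|A^{-1}\|>t$. Let $g$ be uniform on a sphere centered at the origin in a space of dimension at least 2. For $a\ne0$, any vector $v$ and $0<\eta\le1/2$,

$$\mathbb P(|a+v^\top g|\le\eta|a|)\le C\sqrt\eta .$$

This is trivial if $v^\top g$ vanishes identically. In dimension 2 it follows from the arcsine law. In higher dimensions $v^\top g$ has an even unimodal density, which is at most $1/(2|z|)$ at $z$.

Consequently $\mathbb E|a+v^\top g|^{-1/4}\le C|a|^{-1/4}$. Now $\det L$ is affine in each $g_i$, and it has modulus $R^{n-1}$ when all $g_i$ vanish. Integrating out one $g_i$ at a time gives

$$\mathbb E'(R^{1-n}V_\emptyset)^{-1/4}\le C^n .$$

If $\|A^{-1}\|>t$, then $V_\emptyset\le t^{-1}(C\sqrt n)^{n-1}$, by (11) and Hadamard's inequality. By Markov's inequality, the conditional probability of this event is at most the $n$th power of $C(\sqrt n/R)^{1/4}t^{-1/(4n)}$. Since a probability is at most its $n$th root, it is also at most this number itself. The Cauchy–Schwarz inequality gives

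$$\mathbb E'[V;\,\|A^{-1}\|>t]\le CnW(\sqrt n/R)^{1/8}\,t^{-1/(8n)},$$

and (18) completes the proof. □

We can now bound the number of zeros and the size of their regions of attraction. Let $\gamma^*$ be the supremum of $\gamma(x^*)$ over all regular zeros of $X$, with $\gamma^*=1$ if there are none.

**Theorem 13.** *An isotropic convex vector field on $S^{n-1}$ has at most $Cn^2$ regular zeros in expectation. If $\alpha<\infty$, then*

$$\mathbb P(\gamma^*>t)\le Cn^{11/2}\alpha^{17/8}\,t^{-1/8}\qquad\text{for }t\ge1 .$$

*In that case, for $0<\delta<1$, with probability at least $1-\delta$ every regular zero is the center of a ball of radius $(\delta/(n\alpha))^C$ in which all nonsmooth Newton iterations converge to it quadratically.*

*Proof.* By Clarke's inverse function theorem [4], $X$ is a local homeomorphism in a chart around a regular zero $x^*$. So $x^*$ is isolated and has index $\pm1$. The fields $\pi(x)Y^\tau(x)$ converge uniformly to $X$ as $\tau\to0$. Hence there are points $w_\tau=(x_\tau,\lambda_\tau,\tau)\in\Gamma$ with $x_\tau\to x^*$.

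By Fatou's lemma, (12) and Lemma 10, the expected number of regular zeros is at most

$$2\sup_\tau\sum_j\mathbb E_\tau\big[\,|y_j|\,D_{\{j\}}/R\,\big].$$

Each summand is at most $Cn$, by (14) with $\rho=2^l|y_j|$ for $l=0,1,\dots$

Next suppose that $\gamma(w_\tau)\le t$ along a sequence $\tau\to0$. Lower semicontinuity gives $M_i(x^*)\le t$. By (7), $G^\tau(x_\tau)$ then converges to the unique element of $\mathcal G(x^*)$, and so $\gamma(x^*)\le t$. Thus, if $\gamma^*>t$, every sufficiently low level of $\Gamma$ contains a point with $\gamma>t$. The tail bound follows from Fatou's lemma, (12) and (16). Theorem 7(b) gives the last assertion. □

Our main result is the following.

**Theorem 14.** *Let $n\ge3$, and let $X$ be an isotropic convex vector field on $S^{n-1}$ with $\alpha<\infty$.*

- *The continuation method stops almost surely, and its number of steps satisfies $\mathbb EN\le Cn^7\alpha^{17/8}$.*
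- *When it stops it returns a point $x_0$, except possibly if $n$ is even and all $K_i$ lie in one open half-space whose boundary contains the origin.*
- *There is a random integer $N'$ with $\mathbb EN'\le C\log(n\alpha)$ and the following property. If $x_0$ is returned, there is a regular zero $x^*$ such that every nonsmooth Newton iteration from $x_0$ satisfies*

$$\operatorname{dist}(x_{N'+j},x^*)\le2^{-2^j}\qquad\text{for all }j\ge0 .$$

*If all extreme points of the $K_i$ have norm at least $1/\kappa$, then $\mathbb E(N+N')\le Cn^9\kappa^3$.*

*Proof.* Combining (9), (10), (13) and (16), we obtain

$$\mathbb EN\le C\sqrt n\int_0^6\mathbb E_\tau\big[V;\,\gamma>c_1(n^3\tau)^{-1/4}\big]\frac{d\tau}\tau\le C\sqrt n\,Q\int_0^6(n^3\tau)^{1/(32n)}\frac{d\tau}\tau\le Cn^{3/2}Q .$$

This is the first claim. The second is contained in Theorem 8.

For the third, take $N'=\lceil\log_2(200\sqrt n\,(\gamma^*)^2)\rceil$ and apply both parts of Theorem 7. The tail bound in Theorem 13 gives $\mathbb EN'\le C\log(n\alpha)$. The final statement follows from Lemma 2. □

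Each continuation step needs two projections onto each $K_i$, $2n+1$ evaluations of $Y$, one element of $\mathcal G(x_0)$, and two singular value decompositions of order at most $n+2$. The method does not need to know $\alpha$ or the law of $X$. We have not tried to optimize the exponents.

## 6 Examples

### 6.1 Minima of linear vector fields

Let $b_{ji}^\top$ be the $i$th row of $B_j$. Problem (1) corresponds to $\epsilon_i=-1$ and $K_i=-\operatorname{co}\{b_{1i},\dots,b_{ki}\}$, and projection onto $K_i$ is a convex quadratic program. Take arbitrary rows of norm one, and for each $i$ rotate the family $(b_{ji})_j$ by an independent uniform orthogonal matrix. Theorem 14 then gives $O(n^9)$ steps in expectation, for every $k$. The radius of attraction in Theorem 13 is also independent of $k$, however small the cells on which $Y$ is linear may be.

Now let the $B_j$ have independent standard Gaussian entries. Divide all rows by $\Lambda=\max_{i,j}\|b_{ji}\|$ and condition on the row norms. The resulting field is isotropic.

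To estimate $\alpha$, fix a unit vector $x$. Given their moduli, the numbers $b_{ji}^\top x$ have independent fair signs. So the minimum over $j$ is attained at the $l$th largest modulus with probability at most $2^{1-l}$. This modulus is at most $\Lambda\eta$ only if at least $k-l+1\ge k/l$ of the moduli are. Markov's inequality and the bound $\mathbb P(|\theta_1|\le\eta)\le\sqrt n\,\eta$ give

$$\alpha\le4\sqrt n\,\Lambda\max_i\frac1k\sum_j\|b_{ji}\|^{-1}.$$

We have $\mathbb E\|b_{ji}\|^{-5/2}\le Cn^{-5/4}$, and each fixed $L^p$ norm of $\Lambda$ is $O(\sqrt{n+\log k})$. The inequalities of Jensen and Hölder yield $\mathbb E\alpha^{17/8}\le Cn^3(1+\log k)^2$. Hence

$$\mathbb E(N+N')\le Cn^{10}(1+\log k)^2 .$$

For odd $n$ the method almost surely finds a zero. For even $n$ it can give up only if all $kn$ rows lie in an open half-space. By Wendel's formula [17], this has probability

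$$2^{1-kn}\sum_{j=0}^{n-1}\binom{kn-1}{j}.$$

This is at most $e^{-cn}$ for $k\ge3$. For $n=4$ and $k=5$, the values in the caption of Figure 1 of [8], it is less than $0.0023$.

### 6.2 Vector fields without random rotations

Convexity alone does not give these bounds. The map with $Y_n=x_n$ and $Y_i=2|x_i|-x_n$ for $i<n$ has $2^{n-1}$ regular zeros with $x_n>0$. They are given by $x_i/x_n\in\{1,-1/3\}$.

Approximating a zero to within $c/n$ is PPAD-hard, already for odd $n$ and $Y(x)=\max\{Bx,-Bx\}=|Bx|$. To see this, we use the following result of [5]. Let $[t]=(|t|-|t-1|+1)/2$ denote truncation to $[0,1]$, and let each $t_i(u)$ be of the form $u_j+u_l$ or $1-u_j$. For some constant $\varepsilon>0$, it is PPAD-hard to find $u\in[0,1]^m$ with $|u_i-[t_i(u)]|\le\varepsilon$ for all $i$.

Write $x=(x^+,x^-,z)\in\mathbb R^{2m+1}$ and $u=(x^+-x^-+z\mathbf 1)/2$, and homogenize the $t_i$ with $z$. Define

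$$Bx=\big(t+\eta x^+,\ \ t-z\mathbf 1+\eta x^-,\ \ z+\eta\,\mathbf 1^\top x\big).$$

This matrix is invertible for all but at most $2m+1$ values of $\eta$. Choose such an $\eta>0$ of order $c/m$.

If $|Bx|=\lambda x$ with $x\neq0$, then $\lambda\ne0$. After a change of sign we have $\lambda>0$ and $x\ge0$. The last equation forces $z>0$. Scaling to $z=1$ gives $\lambda=1+\eta\|x\|_1$.

The other equations give $|x_i^+-x_i^-|\le1+\eta|x_i^+-x_i^-|$. So $u$, $t$ and $x$ have bounded entries, and $\lambda=1+O(m\eta)$. It follows that $u_i=[t_i(u)]+O(m\eta)$. An error of $c/n$ on the unit sphere changes $u$ by $O(c)$, so the truncation of $u$ solves the given instance when $c$ is small.
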